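\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\pmin}{p_{\min}}

\title{Optimal Use of Linear Optimizers for\\ Group-Fair Learning and Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alabi, Immorlica and Kalai showed that an approximate optimizer for weighted average loss can be used to minimize any Lipschitz function of the losses of $K$ groups. For accuracy $\eps$ and constant $K$, their reduction makes $O(\eps^{-(K+2)}\log(1/\eps))$ calls with tolerance $\tau=O(\eps^2)$. We determine the oracle complexity of this problem in all three parameters. For every $\tau<\eps/3$, a deterministic reduction succeeds with $(C\sqrt K/(\eps-3\tau))^{(K-1)/2}$ calls, where $C$ is an absolute constant, and the same calls serve every objective. For small $\eps$, we prove a matching lower bound for randomized reductions, and we show that no number of calls suffices once $\tau\geq\eps/3$. The method also computes approximate convex Pareto sets from any weighted-sum approximation algorithm, improving the dependence on $\eps$ from $\eps^{-(K-1)}$ to the optimal $\eps^{-(K-1)/2}$.
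\end{abstract}

\section{Introduction}

A lender choosing an approval rule, or a city choosing sites for clinics, usually has software that minimizes a weighted average of costs. What it cares about may be a more complicated function of how different groups of people fare. One can bridge the two by running the software repeatedly with different group weights. Each run, however, may mean training a model or solving an NP-hard problem, and its answer is only approximate. We ask how many runs are needed and how accurate they must be.

The problem, posed by \citet{AIK18}, is
\begin{equation}\label{eq:problem}
\min_{c} f(\ell_1(c),\ldots,\ell_K(c)),
\end{equation}
where $\ell_k(c)\in[0,1]$ is the loss that choice $c$ imposes on group $k$, and $f$ is Lipschitz but need not be convex. For the lender, $c$ is a classifier, the $\ell_k$ are group error rates, and $f$ might add a disparity penalty to the overall error. Choices may be randomized. They are available only through an optimizer that minimizes $w\cdot\ell(c)$ to within a tolerance $\tau$, and their losses can be measured to the same tolerance. The optimizer may be \emph{improper}: it competes with a comparison set $\bar\calC$ but may return choices outside it.

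The main theorem of \citet{AIK18} solves (\ref{eq:problem}) to within $\eps$ with $\poly(1/\eps)$ calls for constant $K$. Their algorithm, \textsc{GroupOpt}, runs a Frank--Wolfe search toward each point of a grid of loss vectors. Our main result replaces their bounds by optimal ones in the same model.

\medskip\noindent
\textbf{Theorems \ref{thm:main} and \ref{thm:lower} (Informal version)} \textit{For $K\geq2$ and small $\eps$, the number of optimizer calls needed to solve (\ref{eq:problem}) to within $\eps$ is}
\[
\left(\Theta\!\left(\frac{\sqrt K}{\eps-3\tau}\right)\right)^{(K-1)/2}\quad\textit{if }\tau<\eps/3,
\]
\textit{where $\Theta$ hides only absolute constants. If $\tau\geq\eps/3$, no number of calls suffices.}

\medskip
For example, with four losses the number of calls falls from order $\eps^{-6}\log(1/\eps)$ to order $\eps^{-3/2}$, and each call needs tolerance $\eps/4$ instead of $\eps^2/50$. Table \ref{tab:compare} also lists what follows from known methods for approximating convex bodies. The exponent $(K-1)/2$ is classical there when the oracle is exact and proper. Our upper bound attains it for inexact, improper oracles, with no logarithmic factor, with the right dependence on $K$, and for every tolerance at which the problem is solvable.

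\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Method & Calls (constant $K$) & Tolerance & Improper\\
\midrule
\textsc{GroupOpt} & $O(\eps^{-(K+2)}\log\frac1\eps)$ & $\eps^2/(25\sqrt K)$ & yes\\
Fixed net of weights & $O(\eps^{-(K-1)})$ & $\Theta(\eps)$ & yes\\
Adaptive polytope approximation & $O(\eps^{-(K-1)/2})$ & $0$ & no\\
Theorem \ref{thm:main} & $O((\eps-3\tau)^{-(K-1)/2})$ & any $\tau<\eps/3$ & yes\\
\bottomrule
\end{tabular}
\caption{Reductions for (\ref{eq:problem}). References are in Section \ref{sec:related}.}\label{tab:compare}
\end{table}

\noindent
\textbf{Approach.} With an exact, proper optimizer, the returned points and the returned halfspaces give nested inner and outer approximations of one convex set. In our setting they need not be nested, and the oracle's errors may be much larger than the slack $\eps-3\tau$. We therefore work in the space of weights and track the volume of the weights that are still unresolved. This set is a union of convex cells. Querying the centroid of a cell resolves a fixed fraction of it, whatever the answer. Small cells yield little progress, but we show that when all cells are small, the volume of their union (at a slightly higher threshold) is \emph{quadratically} small. The total cost is then a geometric series.

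\smallskip\noindent
\textbf{Approximation algorithms.} Many hard problems have only an $\alpha$-approximation algorithm for weighted sums. If the losses lie in $[1/R,1]$, we use $(C\log(KR)/\sqrt\eps)^{K-1}$ calls to find choices whose mixtures match every comparison choice, on every group, to within a factor $(1+\eps)\alpha$.

\smallskip\noindent
\textbf{Organization.} Sections \ref{sec:related} and \ref{sec:notation} cover earlier work and notation. Section \ref{sec:group} gives the reduction and the lower bound. Sections \ref{sec:learning} and \ref{sec:relative} treat learning and approximation algorithms. Proofs are in the appendix.

\section{Related Work}\label{sec:related}

\textbf{Reductions in fair learning.}
Our model is that of \citet{AIK18}, which is the closest earlier work. Reductions for convex or ratio-of-linear objectives and constraints are given by \citet{Nar15}, \citet{Aga18} and \citet{Nar22}, and private reductions by \citet{Ala19}. For convex objectives the cost is polynomial in $K$. Theorem \ref{thm:lower} shows that this is impossible for general Lipschitz objectives.

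\medskip\noindent
\textbf{Polytope approximation.}
In fixed dimension $K$, a bounded convex body is within $\eps$ of a polytope with $O(\eps^{-(K-1)/2})$ facets \citep{Dud74} or vertices \citep{BI75}. Adaptive methods reach this rate from exact linear optimization: see \citet{Rot92} for the planar sandwich algorithm, whose name we borrow, and \citet{Kam99,Kam03} for higher dimensions. A fixed net of directions needs order $\eps^{-(K-1)}$ calls \citep[see][]{Kam18}. Other methods use exact projections onto the body \citep{Kam18,AUU23}, or simulate projections from a weaker oracle at the cost of logarithmic factors \citep{CAG25}. We know of no earlier tight bound for inexact, improper optimizers.

The use of volume products to count small caps is due to \citet{AFM12} and \citet{AAFM20}, and \citet{AFM23} obtain coverings with single-exponential dependence on the dimension. Lemma \ref{lem:union} is a functional relative of their cap bounds, which we prove by double counting.

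\medskip\noindent
\textbf{Multi-objective optimization.}
\citet{DY08} compute approximate convex Pareto sets by weighted-sum optimization, and \citet{HHRT22} handle $\alpha$-approximate oracles. For general constant $K$, the best worst-case bounds we know in this line are of order $(\eps^{-1}\log R)^{K-1}$. \citet{NRTW26} give an adaptive algorithm with polynomially many calls for a wider class of parametric problems. \citet{DDY10} study instance-wise ratios for two objectives, and \citet{MS13} use approximate Pareto sets to minimize low-rank nonlinear functions.

\medskip\noindent
\textbf{Approximate oracles and lower bounds.}
Shifting an oracle's answer along the query direction to absorb its error follows the extended oracle of \citet{KKL09}. \citet{HHLL18} study improper linear optimizers in online learning. Querying centroids comes from the classical center-of-gravity method. Our lower bound adapts the hidden-spike argument for estimating radii of convex bodies \citep{BGKKLS01}. We fit the construction into the cube and add the errors that produce the threshold $\eps/3$.

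\section{Mathematical Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm and $\one$ for the all-ones vector. Inequalities and maxima of vectors are coordinatewise. \emph{Lipschitz} means $|f(l)-f(l')|\leq\|l-l'\|$; other Lipschitz constants are handled by rescaling $f$ and $\eps$. A function is \emph{nondecreasing} if $l\leq l'$ implies $f(l)\leq f(l')$. The letter $C$ denotes absolute constants, and $\omega_d$ is the volume of the unit ball of $\R^d$.

We use two facts about a bounded convex set $A\subset\R^d$ with nonempty interior. First, every closed halfspace containing the centroid of $A$ contains at least a $1/e$ fraction of its volume \citep{Gru60}. Second, let
\[
A^*=\{\xi\in\R^d:\ \xi\cdot(a-a')\leq1\text{ for all }a,a'\in A\}
\]
be the polar of $A-A$. It consists of the slopes of the affine functions that vary by at most $1$ on $A$. Then
\begin{equation}\label{eq:mahler}
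(\pi/4)^d\ \leq\ d!\,\vol(A)\vol(A^*)\ \leq\ \pi^d.
\end{equation}
This combines $2^d\leq\vol(A-A)/\vol(A)\leq4^d$ (the Brunn--Minkowski and Rogers--Shephard inequalities) with $\pi^d/d!\leq\vol(S)\vol(S^\circ)\leq\omega_d^2\leq(2\pi)^d/d!$ for an origin-symmetric convex body $S$ and its polar $S^\circ$. The lower bound on this product is due to \citet{Kup08}, and the upper bound is the Blaschke--Santal\'o inequality. See \citet{Sch14} for the classical inequalities.

\section{Group Objectives}\label{sec:group}

Let $\calC$ be a set of choices, $\bar\calC\subseteq\calC$ a nonempty comparison set, and $\ell:\calC\to[0,1]^K$ the loss. For any $c_1,\ldots,c_m\in\calC$, with repetitions allowed, $\calC$ contains their uniform mixture, whose loss is the average of the $\ell(c_i)$. The two oracles are those of \citet{AIK18}. As in that paper, words in parentheses give a variant for optimizers that accept only nonnegative weights.

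\begin{definition}[(Nonnegative) Linear optimizer]
Given $w\in\R^K$ (with $w\geq0$), the optimizer returns $M_\tau(w)\in\calC$ such that $w\cdot\ell(M_\tau(w))\leq w\cdot\ell(\bar c)+\tau\|w\|$ for all $\bar c\in\bar\calC$.
\end{definition}

\begin{definition}[Loss assessor]
Given $c\in\calC$, the assessor returns $\ell_\tau(c)\in[0,1]^K$ such that $\|\ell_\tau(c)-\ell(c)\|\leq\tau$.
\end{definition}

\subsection{Sandwiching with arbitrary answers}

The reduction rests on the following game. Let $W\subset\R^d$, $d\geq1$, be a full-dimensional polytope, let $\mu$ be the uniform probability measure on $W$, and let $\calA$ be the set of affine functions $W\to[0,1]$. In round $i$ we query a point $w_i\in W$, and an adversary answers with an \emph{arbitrary} $s_i\in\calA$. After any positive number of rounds, define
\[
Q=\{x\in\calA:\ x(w_i)\geq s_i(w_i)\text{ for all }i\},\qquad U(w)=\min_i s_i(w),\qquad L(w)=\min_{x\in Q}x(w).
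\]
Think of $Q$ as the comparison choices not yet ruled out, and of $U(w)$ as the best weighted loss found for the weight $w$. We want $U\leq L+\delta$ on all of $W$.

The set $Q$ is a polytope in $\R^{d+1}$, and it contains the constant function $1$. The functions $U$ and $L$ are continuous and concave, with values in $[0,1]$. A query can only lower $U$ and raise $L$. We do not have $L\leq U$ in general. For a threshold $\theta$, define the \emph{unresolved set} and the \emph{cell} of $x\in Q$ by
\[
B(\theta)=\{w\in W:\ U(w)-L(w)>\theta\},\qquad D(x,\theta)=\{w\in W:\ U(w)-x(w)>\theta\}.
\]
Each cell is convex and relatively open in $W$, and $B(\theta)$ is the union of the cells of the vertices of $Q$.

Algorithm \ref{alg:sandwich} works in phases, each of which lowers a bound $\Delta$ on $U-L$ by ten percent. Within a phase it queries centroids of large cells first, and it raises the threshold slightly each time it moves to smaller cells.

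\begin{algorithm}[h]
\caption{\textsc{Sandwich}: Closing the gap between $U$ and $L$}\label{alg:sandwich}
\KwIn{polytope $W\subset\R^d$, accuracy $\delta\in(0,1)$}
Query any point of $W$, and set $\Delta=1$\;
\While{$\Delta>\delta$}{
  \For{$j=0$ \KwTo $J=\lceil\log_2(2/\sqrt\Delta)\rceil$}{
    Set $\theta_j=(9-2^{-j})\Delta/10$ and $\beta_j=4^{-j}\sqrt\Delta/30$\;
    \While{some vertex $x$ of $Q$ has $\mu(D(x,\theta_j))>\beta_j^d$}{
      Query the centroid of $D(x,\theta_j)$, and update $Q$ and $U$\;
    }
  }
  Replace $\Delta$ by $9\Delta/10$\;
}
\end{algorithm}

\begin{theorem}\label{thm:sandwich}
Against any adversary, \textsc{Sandwich} stops after at most $60(96/\sqrt\delta)^d$ queries, and then $U\leq L+\delta$ on $W$. If $d$ and the number of vertices of $W$ are constant, it uses $\poly(1/\delta)$ arithmetic operations.
\end{theorem}

\subsection{The reduction}

Algorithm \ref{alg:main} plays this game on each facet of the unit $\ell_1$ ball of weights. Each facet is a simplex, which we identify affinely with a polytope in $\R^{K-1}$. The algorithm then minimizes $f$ over the convex hull of the loss vectors it has seen.

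\begin{algorithm}[h]
\caption{\textsc{SandwichOpt}: Minimizing $f$ with few optimizer calls}\label{alg:main}
\KwIn{accuracy $\eps$, objective $f$, assessor $\ell_\tau$, (nonnegative) optimizer $M_\tau$}
Set $\gamma=\eps-3\tau$, $\delta=\gamma/(8\sqrt K)$, $n=\lceil4\sqrt K/\gamma\rceil$, $m=(K+1)n$\;
\For{each facet $W$ of $\{w:\|w\|_1\leq1\}$ (only the nonnegative facet)}{
  Run \textsc{Sandwich}$(W,\delta)$, answering a query $w_i$ with $s_i$, where\\
  \quad $c_i=M_\tau(w_i)$, \ $\hat l_i=\ell_\tau(c_i)$, \ $p_i=\hat l_i-2\tau w_i/\|w_i\|$, \ $s_i(w)=(2+w\cdot p_i)/4$\;
}
Let $P$ be the convex hull of all the $\hat l_i$\;
Divide $[0,1]^K$ into $n^K$ equal closed cubes, and pick a point of $P$ in each cube that meets $P$\;
Let $\hat p$ be a picked point with the least value of $f$\;
Write $\hat p$ as a convex combination of at most $K+1$ of the $\hat l_i$\;
Round each coefficient up or down to a multiple of $1/m$, keeping the sum $1$\;
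\Return the corresponding mixture of the $c_i$\;
\end{algorithm}

Three features of the algorithm deserve mention.
\begin{itemize}
\item The oracle calls do not depend on $f$. A designer can try any number of objectives after paying for the calls once.
\item A (nondecreasing) Lipschitz constraint $g\leq0$ that is satisfiable in $\bar\calC$ costs no additional calls. Discard the picked points with $g>2\tau+3\gamma/4$. The output then has $g\leq\eps$, and its objective exceeds the constrained optimum by at most $\eps$.
\item We optimize the use of the oracles only. The constants are not tuned, and the remaining arithmetic, although polynomial for constant $K$, can have higher degree than that of \textsc{GroupOpt}.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $K\geq2$, $0<\eps\leq1$ and $0\leq\tau<\eps/3$, and let $f:[0,1]^K\to\R$ be (nondecreasing and) Lipschitz. Given a loss assessor $\ell_\tau$ and a (nonnegative) linear optimizer $M_\tau$, \textsc{SandwichOpt} returns $c\in\calC$ with
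\[
f(\ell(c))\leq\inf_{\bar c\in\bar\calC}f(\ell(\bar c))+\eps.
\]
It calls each of $M_\tau$ and $\ell_\tau$ at most
\[
120\left(\frac{3\cdot10^5\sqrt K}{\eps-3\tau}\right)^{(K-1)/2}
\]
times. It evaluates $f$ at most $\lceil4\sqrt K/(\eps-3\tau)\rceil^K$ times and, for constant $K$, uses $\poly(1/(\eps-3\tau))$ further arithmetic operations.
\end{theorem}

\subsection{A matching lower bound}

By a \emph{reduction} we mean an algorithm that obtains choices only from $M_\tau$, and that may assess and output mixtures of the choices it has obtained. It may be randomized and may use weights of either sign. It knows $f$, and we do not limit its computation or its calls to $\ell_\tau$.

\begin{theorem}\label{thm:lower}
Let $K\geq2$, $\tau\geq0$ and $\gamma>0$, with $\tau+\gamma\leq10^{-8}\sqrt K$. Let $f(l)=-\|\one-l\|$, which is nondecreasing and Lipschitz on $[0,1]^K$. Suppose that, on every instance, a reduction makes at most $N$ calls to $M_\tau$ and has error at most $3\tau+\gamma$ with probability at least $1/2$. Then
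\[
N\geq\frac14\left(\frac{10^{-6}\sqrt K}{\gamma}\right)^{(K-1)/2}.
\]
For $\tau=0$, this holds even if the instances are restricted to $\bar\calC=\calC$.
\end{theorem}

Let $\eps\leq\min(1,10^{-8}\sqrt K)$. Taking $\gamma=\eps-3\tau$ shows that Theorem \ref{thm:main} is optimal up to the absolute constant inside the power. Taking $\tau=\eps/3$ and letting $\gamma\to0$ shows that no bounded number of calls gives accuracy $\eps$ at that tolerance, and hence at any larger one. Theorems \ref{thm:sandwich}, \ref{thm:main} and \ref{thm:lower} are proved in Appendices \ref{ap:sandwich}, \ref{ap:main} and \ref{ap:lower}.

\section{Group Learning Applications}\label{sec:learning}

Let examples $(x,y)\in\calX\times\{0,1\}$ be drawn from a fixed distribution, and let $\calX_1,\ldots,\calX_K\subseteq\calX$ be possibly overlapping groups whose membership can be tested on training data. Assume that the probabilities $p_k^i=\Pr[x\in\calX_k,\ y=i]$ are known and at least $\pmin>0$. The loss vector of a classifier consists of its $2K$ false positive and false negative rates,
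\[
\ell_k^i(c)=\Pr[c(x)\neq y\mid x\in\calX_k,\ y=i].
\]
An \emph{agnostic learner} for $\bar\calC$ takes $\poly(1/\eps',1/\delta')$ examples from any distribution. With probability at least $1-\delta'$, it returns a classifier in $\calC$ whose error exceeds that of the best classifier in $\bar\calC$ by at most $\eps'$.

\begin{corollary}\label{cor:learning}
Let $f:[0,1]^{2K}\to\R$ be Lipschitz and let $\eps,\delta\in(0,1)$. With probability at least $1-\delta$, one can find $c\in\calC$ with $f(\ell(c))\leq\inf_{\bar c\in\bar\calC}f(\ell(\bar c))+\eps$ using $(C\sqrt K/\eps)^{K-1/2}$ calls to an agnostic learner, each with $\eps'=\eps\pmin/(4\sqrt{2K})$. For constant $K$, the number of examples and the remaining work are $\poly(1/\eps,1/\delta,1/\pmin)$.
\end{corollary}

For comparison, the reduction of \citet{AIK18} uses order $\eps^{-(2K+2)}\log(1/\eps)$ calls with $\eps'$ of order $\eps^2\pmin$. If the learner's sample size scales as $1/\eps'^2$, the sample size per call drops from order $\eps^{-4}$ to order $\eps^{-2}$, apart from the dependence on the confidence.

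\section{Relative Losses}\label{sec:relative}

Suppose now that losses lie in $[1/R,1]^K$ and can be computed exactly. An \emph{$\alpha$-approximate optimizer} takes $w\geq0$ and returns $M(w)\in\calC$ with $w\cdot\ell(M(w))\leq\alpha\,w\cdot\ell(\bar c)$ for all $\bar c\in\bar\calC$. A finite set of choices is a \emph{$\lambda$-convex Pareto set} if, for each $\bar c\in\bar\calC$, some convex combination of its loss vectors is at most $\lambda\ell(\bar c)$.

\begin{corollary}\label{cor:relative}
Let $K\geq2$, $R\geq2$, $\alpha\geq1$ and $0<\eps\leq1$. Without knowing $\alpha$, one can compute a $(1+\eps)\alpha$-convex Pareto set with
\[
\left(\frac{C\log(KR)}{\sqrt\eps}\right)^{K-1}
\]
calls to an $\alpha$-approximate optimizer. For constant $K$, the remaining work is $\poly(\log R,1/\eps)$ arithmetic operations, and for $\alpha=1$ the number of calls is optimal up to a constant factor.
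\end{corollary}

This also covers objectives with poor Lipschitz constants. If $f$ is nondecreasing on $\R_+^K$ and $f(\lambda l)\leq\lambda^qf(l)$ for all $\lambda\geq1$, then the convex hull of the computed loss vectors contains a $((1+\eps)\alpha)^q$-approximate minimizer. An example, with $q=1/2$, is the facility location objective $\sum_k\sqrt{l_k}$ suggested by \citet{AIK18}.

\section{Conclusions}

We have determined how many calls to a linear optimizer are needed to minimize a Lipschitz function of group losses, and how inaccurate those calls may be. Errors and improper answers affect the worst-case cost only by reducing the accuracy budget from $\eps$ to $\eps-3\tau$. We do not know whether the optimal number of calls can be combined with total running time close to $\eps^{-K}$, the cost of evaluating $f$ on a grid.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:sandwich}}\label{ap:sandwich}

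The first lemma says that a centroid query always makes progress. A low answer lowers $U$ on one side of the centroid, and a high answer raises $L$ around it.

\begin{lemma}\label{lem:progress}
Suppose $U-L\leq\Delta$ on $W$, and let $\theta\geq4\Delta/5$. Let $x\in Q$ have a nonempty cell $D=D(x,\theta)$. Querying the centroid of $D$ decreases $\mu(B(\theta))$ by at least $3^{-d}\mu(D)$.
\end{lemma}

\begin{proof}
Let $z\in D$ be the centroid, $s$ the answer, and $U',L'$ the updated functions. Since $L\leq x$, we have $D\subseteq B(\theta)$ before the query. On $D$,
\begin{equation}\label{eq:local}
L'\geq L\geq U-\Delta>x+\theta-\Delta\geq x-\Delta/5,\qquad U'\leq U\leq L+\Delta\leq x+\Delta.
\end{equation}
No point enters $B(\theta)$, so it suffices to show that $U'-L'\leq4\Delta/5$ on a $3^{-d}$ fraction of $D$.

Suppose first that $(s-x)(z)\leq3\Delta/5$. The set $H=\{w:(s-x)(w)\leq(s-x)(z)\}$ is a closed halfspace containing $z$, or is all of $\R^d$. By Gr\"unbaum's inequality, $\mu(D\cap H)\geq\mu(D)/e\geq3^{-d}\mu(D)$. On $D\cap H$ we have $U'\leq s\leq x+3\Delta/5$, so (\ref{eq:local}) gives $U'-L'\leq4\Delta/5$.

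Otherwise $L'(z)\geq s(z)>x(z)+3\Delta/5$. For $w\in D$, concavity of $L'-x$ and (\ref{eq:local}) give
\[
(L'-x)\left(\frac{z+w}{2}\right)\geq\frac12\left(\frac{3\Delta}{5}-\frac{\Delta}{5}\right)=\frac\Delta5.
\]
Together with $U'\leq x+\Delta$, this shows $U'-L'\leq4\Delta/5$ on $(z+D)/2$. That set lies in $D$ and has measure $2^{-d}\mu(D)$.
\end{proof}

The second lemma bounds the unresolved set by the square of the largest cell measure. A bound linear in the cell measure would give each level of the algorithm the same cost, and would lose a logarithmic factor.

\begin{lemma}\label{lem:union}
Suppose $\mu(D(x,\theta))\leq\beta^d$ for every vertex $x$ of $Q$, where $\beta>0$, and let $0<\eta\leq1$. Then
\[
\mu(B(\theta+\eta))\leq(12\beta^2/\eta)^d.
\]
If $\beta<\eta/2$, then $B(\theta+\eta)$ is empty.
\end{lemma}

\begin{proof}
For a slope $y\in\R^d$, let $\psi_y(w)=U(w)-y\cdot w$ and
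\[
T(y)=\bigl\{u\in W:\ \mu\{w:\psi_y(w)\geq\psi_y(u)\}\leq\beta^d\bigr\}.
\]
The set $T(y)$ is covered by nested superlevel sets of $\psi_y$, each of measure at most $\beta^d$. Hence $\mu(T(y))\leq\beta^d$. The pairs $(u,y)$ with $u\in T(y)$ form a Borel set. We will show that each $u\in B(\theta+\eta)$ lies in $T(y)$ for many slopes $y\in3W^*$.

Fix such a $u$, and a vertex $x$ of $Q$ with $x(u)=L(u)$. Put $\phi=U-x$ and $D=D(x,\theta)$. The function $\phi$ is concave with values in $[-1,1]$, and $\phi(u)>\theta+\eta$. For every $w\in W$,
\[
\phi\left(u+\tfrac\eta2(w-u)\right)\geq\phi(u)-\tfrac\eta2\bigl(\phi(u)-\phi(w)\bigr)\geq\phi(u)-\eta>\theta.
\]
So $D$ contains a translate of $(\eta/2)W$. This forces $\beta\geq\eta/2$, which proves the last assertion. It also gives $\eta D^*\subseteq2W^*$. The slope $\nabla x$ lies in $W^*$ because $x\in\calA$, and therefore
\begin{equation}\label{eq:slopes}
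\nabla x+\eta D^*\subseteq3W^*.
\end{equation}

We claim that $u\in T(y)$ whenever $y=\nabla x+\xi$ with $\xi\in\eta D^*$. It is enough to show that $\{w:\psi_y(w)\geq\psi_y(u)\}\subseteq D$. Suppose some $w\notin D$ has $\psi_y(w)\geq\psi_y(u)$. Let $w'$ be the first point on the segment from $u$ to $w$ with $\phi(w')=\theta$. It lies in the closure of $D$, and $\psi_y(w')\geq\psi_y(u)$ by concavity. Since $\psi_y(v)$ and $\phi(v)-\xi\cdot v$ differ by a constant,
\[
\xi\cdot(u-w')\geq\phi(u)-\phi(w')>\eta.
\]
This contradicts $\xi\in\eta D^*$ and proves the claim.

By the claim, (\ref{eq:slopes}) and the lower bound in (\ref{eq:mahler}),
\[
\vol\{y\in3W^*:\ u\in T(y)\}\geq\eta^d\vol(D^*)\geq\frac{(\pi\eta/4)^d}{d!\,\beta^d\vol(W)}.
\]
Integrate over $u\in B(\theta+\eta)$, and apply Fubini's theorem and the upper bound in (\ref{eq:mahler}):
\[
\mu(B(\theta+\eta))\,\frac{(\pi\eta/4)^d}{d!\,\beta^d\vol(W)}\leq\int_{3W^*}\mu(T(y))\,dy\leq\beta^d\,\frac{(3\pi)^d}{d!\vol(W)}.
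\]
Rearranging gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sandwich}]
We show by induction that $U-L\leq\Delta$ at the start of each phase. This holds for $\Delta=1$. Fix a phase at whose start it holds; it then holds throughout the phase. Every threshold satisfies $4\Delta/5\leq\theta_j<9\Delta/10$, and
\[
\eta_j:=\theta_{j+1}-\theta_j=2^{-j}\Delta/20.
\]

By Lemma \ref{lem:progress}, each query at level $j$ decreases $\mu(B(\theta_j))$ by at least $(\beta_j/3)^d$. So level $0$ makes at most $(3/\beta_0)^d=(90/\sqrt\Delta)^d$ queries. When level $j$ ends, Lemma \ref{lem:union} gives $\mu(B(\theta_{j+1}))\leq(12\beta_j^2/\eta_j)^d$. Since $\beta_{j+1}=\beta_j/4$, the number of queries at level $j+1$ is at most
\[
\left(\frac{12\beta_j^2}{\eta_j}\cdot\frac{3}{\beta_{j+1}}\right)^d=\left(\frac{144\beta_j}{\eta_j}\right)^d=\left(\frac{96\cdot2^{-j}}{\sqrt\Delta}\right)^d.
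\]
The phase therefore makes at most $3(96/\sqrt\Delta)^d$ queries.

At the last level, $\beta_J/\eta_J=\frac23\,2^{-J}/\sqrt\Delta\leq\frac13$. By Lemma \ref{lem:union}, $B(\theta_{J+1})$ is empty when the phase ends. Thus $U-L\leq9\Delta/10$, which completes the induction. In particular, $U-L\leq\delta$ when the algorithm stops.

The phases have $\Delta>\delta$, and these values form a geometric sequence with ratio $9/10$. The total number of queries is at most
\[
1+\frac{3}{1-\sqrt{9/10}}\left(\frac{96}{\sqrt\delta}\right)^d\leq60\left(\frac{96}{\sqrt\delta}\right)^d.
\]

Finally, let $d$ and the number of vertices of $W$ be constant. After $N$ queries, $Q$ and each cell are described by $O(N)$ linear inequalities in constant dimension. Enumerating vertices and triangulating gives all the required volumes and centroids in $\poly(N)$ operations. This is done once per query and once per level, and there are $O(\log^2(2/\delta))$ levels in all.
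\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{ap:main}

\begin{proof}
Each coordinate of $p_i$ has absolute value at most $1+2\tau\leq2$, and $\|w\|_1=1$ on each facet. Hence $s_i\in\calA$. Fix $\bar c\in\bar\calC$, and let $\bar l=\ell(\bar c)$ and $x(w)=(2+w\cdot\bar l)/4$, which also lies in $\calA$. The two oracle guarantees give
\[
w_i\cdot p_i=w_i\cdot\hat l_i-2\tau\|w_i\|\leq w_i\cdot\ell(c_i)-\tau\|w_i\|\leq w_i\cdot\bar l.
\]
So $x\in Q$ throughout each run of \textsc{Sandwich}, and Theorem \ref{thm:sandwich} gives $U\leq x+\delta$ at the end of the run. By homogeneity, $\min_iw\cdot p_i\leq w\cdot\bar l+4\delta\|w\|_1$ for all (nonnegative) $w\in\R^K$. Now $\|\hat l_i-p_i\|=2\tau$ and $\|w\|_1\leq\sqrt K\|w\|$. With $r=2\tau+\gamma/2$, we obtain
\begin{equation}\label{eq:support}
\min_i w\cdot\hat l_i\leq w\cdot\bar l+r\|w\|\qquad\text{for all (nonnegative) }w.
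\end{equation}

Let $P^+=P$ (in the nonnegative case, $P^+=P+\R_+^K$). Let $q$ be the point of $P^+$ nearest to $\bar l$, and let $w=q-\bar l$. Then $w\cdot(q'-\bar l)\geq\|w\|^2$ for all $q'\in P^+$. In the nonnegative case this forces $w\geq0$. Taking $q'=\hat l_i$ and using (\ref{eq:support}) gives $\|q-\bar l\|\leq r$.

In the general case, put $p=q$. In the nonnegative case, choose $p\in P$ with $p\leq q$. Then $\max(p,\bar l)$ lies in $[0,1]^K$ and between $\bar l$ and $q$, so it is within $r$ of $\bar l$, and $f(p)\leq f(\max(p,\bar l))$. In both cases,
\[
p\in P\qquad\text{and}\qquad f(p)\leq f(\bar l)+r.
\]

The small cubes have diameter at most $\gamma/4$, so some picked point $p'$ is within $\gamma/4$ of $p$. Therefore
\begin{equation}\label{eq:picked}
f(\hat p)\leq f(p')\leq f(\bar l)+2\tau+3\gamma/4.
\end{equation}
Carath\'eodory's theorem provides the representation of $\hat p$ by $K+1$ points. Rounding its coefficients moves the point by at most $(K+1)\sqrt K/m\leq\gamma/4$, and makes the output $c$ a uniform mixture of $m$ choices. Replacing each $\hat l_i$ by $\ell(c_i)$ moves the point by at most $\tau$. So $\|\ell(c)-\hat p\|\leq\tau+\gamma/4$, and $f(\ell(c))\leq f(\bar l)+3\tau+\gamma=f(\bar l)+\eps$.

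There are at most $2^K=2\cdot4^{(K-1)/2}$ facets. By Theorem \ref{thm:sandwich}, the number of calls to each oracle is at most $120\,(4\cdot96^2\cdot8\sqrt K/\gamma)^{(K-1)/2}$, and $4\cdot96^2\cdot8<3\cdot10^5$. The last steps evaluate $f$ at most $n^K$ times, and otherwise consist of polyhedral computations in dimension $K$.
\end{proof}

The point $p'$ does not depend on $f$, so the second inequality in (\ref{eq:picked}) holds for a constraint function $g$ as well. If $g(\bar l)\leq0$, then $p'$ is not discarded. Together with $\|\ell(c)-\hat p\|\leq\tau+\gamma/4$, this proves the note on constraints in Section \ref{sec:group}.

\subsection{Proof of Theorem \ref{thm:lower}}\label{ap:lower}

We describe a choice by its \emph{gain} $\one-\ell(c)$. The optimizer maximizes the inner product of $w$ with the gain, and minimizing $f$ means maximizing the norm of the gain. Put
\[
d=K-1,\qquad\rho=\sqrt K/8,\qquad A=\{y\in[0,\tfrac12]^K:\ \|y\|\leq\rho\}.
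\]
For each $w$, fix a maximizer $y(w)$ of $w\cdot y$ over $A$, and let $h(w)=w\cdot y(w)$. Then $0\leq h(w)\leq\rho\|w\|$. Draw $z$ uniformly from $[1,2]^K$, and let $y^*=\rho z/\|z\|$. This hidden point has norm $\rho$ and lies in $[0,\frac14]^K$.

\begin{lemma}\label{lem:hidden}
(a) For every fixed $y\in\R^K$ and $r>0$, $\Pr[\|y^*-y\|\leq r\rho]\leq(80r)^d$.

(b) If $0<\kappa\leq1/3$ and $(1+\kappa)\,w\cdot y^*>h(w)$, then $\|y(w)-y^*\|\leq\sqrt{8\kappa}\,\rho$.
\end{lemma}

\begin{proof}
(a) Fix a line through $0$ and $y$. On the event in question, $z$ is within $r\|z\|$ of this line. Since $\|z\|\leq2\sqrt K$, it lies in a fixed cylinder of length $4\sqrt K$ and radius $2r\sqrt K$. Using $\omega_d\leq(2\pi e/d)^{d/2}$, $(K/d)^{d/2}\leq\sqrt e$ and $4\sqrt{eK}\leq9.4^d$, the volume of the cylinder is
\[
4\sqrt K\,\omega_d\,(2r\sqrt K)^d\leq4\sqrt{eK}\,(8.3r)^d\leq(80r)^d.
\]

(b) Let $v=(y(w)+y^*)/2$. The hypothesis and $h(w)\geq0$ give $(1+\kappa)\,w\cdot v>h(w)$, so $(1+\kappa)v\notin A$. The coordinates of $(1+\kappa)v$ lie between $0$ and $\frac43\cdot\frac38=\frac12$, so its norm must exceed $\rho$. By the parallelogram law,
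\[
\|y(w)-y^*\|^2\leq4\rho^2-4\|v\|^2\leq4\rho^2\bigl(1-(1+\kappa)^{-2}\bigr)\leq8\kappa\rho^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $t=\tau/\rho$ and $g=\gamma/\rho$, so that $t+g\leq8\cdot10^{-8}$. Call $y\in A$ \emph{near} if $\|y-y^*\|\leq4\sqrt{t+g}\,\rho$, and \emph{far} otherwise.

\smallskip\noindent\emph{The instance.}
The set $\calC$ consists of a choice $c_y$ for each $y\in A$, one further choice $c^*$, and their mixtures. The gain of $c_y$ is $(1+t)y$ if $y$ is near and $(1-t)y$ if $y$ is far. The gain of $c^*$ is $(1+2t+2g)y^*$. All gains lie in $[0,1]^K$. Let $\bar\calC=\{c^*\}$.

The assessor reports gain $y$ for $c_y$ and the true gain for $c^*$, and it averages these reports on mixtures. Its error is at most $t\rho=\tau$. Call $w$ \emph{revealing} if $(1+2g)\,w\cdot y^*>h(w)$. The optimizer returns $c^*$ on revealing weights and $c_{y(w)}$ on all others.

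We check its guarantee for a weight $w$ that is not revealing. Note that $t\,h(w)\leq\tau\|w\|$. If $y(w)$ is near, then
\[
(1+2t+2g)\,w\cdot y^*\leq\frac{1+2t+2g}{1+2g}\,h(w)\leq(1+2t)h(w)\leq(1+t)h(w)+\tau\|w\|.
\]
If $y(w)$ is far, Lemma \ref{lem:hidden}(b) with $\kappa=2t+2g$ gives
\[
(1+2t+2g)\,w\cdot y^*\leq h(w)\leq(1-t)h(w)+\tau\|w\|.
\]
So the optimizer is valid. When $\tau=0$, it is exact over all of $\calC$, and $c^*$ minimizes $f$ over $\calC$. In that case we may take $\bar\calC=\calC$.

\smallskip\noindent\emph{The reduction rarely finds $c^*$.}
Fix the random bits of the reduction. Consider the \emph{null run}, in which the optimizer always returns $c_{y(w)}$ and the assessor reports gain $y$ for $c_y$. This is a run on a valid instance, namely the one in which $c_y$ has gain $y$ and $c^*$ is absent. It does not depend on $y^*$. The actual run coincides with it unless one of its at most $N$ queries is revealing. By Lemma \ref{lem:hidden}(b), a revealing $w$ has $\|y(w)-y^*\|\leq4\sqrt g\,\rho$. By Lemma \ref{lem:hidden}(a), the runs differ with probability at most $N(320\sqrt g)^d$.

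\smallskip\noindent\emph{Without $c^*$, it rarely succeeds.}
The output of the null run is a fixed mixture of choices $c_y$. Let $\hat y$ be its reported gain, which does not depend on $y^*$, and let $\tilde y$ be its true gain in the actual instance. Suppose its error is at most $3\tau+\gamma$. Then
\[
\|\tilde y\|\geq(1+2t+2g)\rho-3\tau-\gamma>(1-t)\rho.
\]
Let $u=\tilde y/\|\tilde y\|$. Some $c_y$ in the mixture has a gain whose inner product with $u$ exceeds $(1-t)\rho$. This $y$ must be near, and
\[
y\cdot u>\frac{1-t}{1+t}\,\rho\geq(1-2t)\rho,\qquad\text{so}\qquad\|y-\rho u\|\leq2\sqrt t\,\rho.
\]
Also $\|\tilde y\|\leq(1+t)\rho$, so $\|\tilde y-\rho u\|\leq t\rho$. The triangle inequality along $\hat y,\tilde y,\rho u,y,y^*$ gives
\[
\|\hat y-y^*\|\leq\bigl(2t+2\sqrt t+4\sqrt{t+g}\bigr)\rho\leq7\sqrt{t+g}\,\rho.
\]
By Lemma \ref{lem:hidden}(a), this has probability at most $(560\sqrt{t+g})^d\leq1/4$.

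Averaging over the random bits gives $1/2\leq N(320\sqrt g)^d+1/4$. Since $g=8\gamma/\sqrt K$ and $8\cdot320^2<10^6$, the theorem follows.
\end{proof}

\subsection{Proof of Corollary \ref{cor:learning}}

\begin{proof}
Apply Theorem \ref{thm:main} in dimension $2K$ with $\tau=\eps/4$. Its proof uses the oracle guarantees only on the calls actually made. Let $N$ be its bound on the number of calls to each oracle.

We implement $M_\tau$ by the label flipping used by \citet{AIK18}. Given $w\neq0$, let
\[
Z=\sum_{k,i}\frac{|w_k^i|}{p_k^i}\leq\frac{\sqrt{2K}\,\|w\|}{\pmin},\qquad\sigma(x,y)=\frac1Z\sum_{k:\,x\in\calX_k}\frac{w_k^y}{p_k^y}\in[-1,1].
\]
Keep the label of an example with probability $(1+\sigma(x,y))/2$, and flip it otherwise. The error of $c$ on the new distribution is
\[
\mathbb E\left[\frac{1-\sigma}{2}\right]+\mathbb E\bigl[\sigma\,|c(x)-y|\bigr]=\mathbb E\left[\frac{1-\sigma}{2}\right]+\frac{w\cdot\ell(c)}{Z}.
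\]
Excess error $\eps'=\tau\pmin/\sqrt{2K}$ therefore gives excess weighted loss at most $\tau\|w\|$. We implement $\ell_\tau$ by empirical error rates, using Hoeffding's inequality. Give each call fresh examples and failure probability $\delta/(2N)$, and take a union bound.
\end{proof}

\subsection{Proof of Corollary \ref{cor:relative}}

We split the weights by scale, as in earlier work on convex Pareto sets \citep{DY08}, and run \textsc{Sandwich} once per scale.

\begin{proof}
Let $m=\lceil\log_2(KR)\rceil$. Cover $[0,1]$ by the $m+1$ intervals $[0,2^{-m}]$ and $[2^{-i},2^{1-i}]$, $1\leq i\leq m$. The nonnegative weights with largest coordinate $1$ are then covered by $K(m+1)^{K-1}$ boxes of dimension $K-1$. In each box, one coordinate $j$ equals $1$ and each other coordinate ranges over one interval.

Fix a box $W$, and let $w_0$ be its lowest corner. For $w\in W$ and $l\in[1/R,1]^K$,
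\begin{equation}\label{eq:box}
w_0\cdot l\leq w\cdot l\leq2\,w_0\cdot l-l_j+K2^{-m}\leq2\,w_0\cdot l.
\end{equation}
Let $l_0=\ell(M(w_0))$ and $v=w_0\cdot l_0$. Run \textsc{Sandwich}$(W,\eps/4)$. On a query $w_i$, let $l_i$ be whichever of $\ell(M(w_i))$ and $l_0$ has the smaller inner product with $w_i$, and answer $s_i(w)=w\cdot l_i/(4v)$. By (\ref{eq:box}), for all $w\in W$,
\[
w\cdot l_i\leq2\,w_i\cdot l_i\leq2\,w_i\cdot l_0\leq4v,
\]
so $s_i\in\calA$.

Fix $\bar l\in\ell(\bar\calC)$, and let $x(w)=\alpha\,w\cdot\bar l/(4v)$. The guarantee of $M$ gives $x(w_i)\geq s_i(w_i)$ for all $i$, and $x\geq x(w_0)\geq1/4$ on $W$. If $x\leq1$ on $W$, then $x\in Q$, and Theorem \ref{thm:sandwich} gives $U\leq x+\eps/4\leq(1+\eps)x$. Otherwise (\ref{eq:box}) gives $x(w)>1/2\geq w\cdot l_0/(4v)$ on all of $W$.

Let $P$ be the convex hull of the loss vectors found in all boxes. By the two cases above and homogeneity,
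\[
\min_{p\in P}w\cdot p\leq(1+\eps)\alpha\,w\cdot\bar l\qquad\text{for all }w\geq0.
\]
By the minimax theorem, some $p\in P$ satisfies $p\leq(1+\eps)\alpha\bar l$. The number of calls is at most
\[
K(m+1)^{K-1}\bigl(1+60(192/\sqrt\eps)^{K-1}\bigr)\leq\bigl(C\log(KR)/\sqrt\eps\bigr)^{K-1},
\]
and the bound on arithmetic follows from Theorem \ref{thm:sandwich}.

For optimality, let $b=\sqrt{2K\eps}$. Take one choice for each $a\in b\mathbb Z^K$ with $\sum_ka_k=0$ and $\max_k|a_k|\leq\frac12\ln R$, with loss $l^a=R^{-1/2}(e^{a_k})_k$. Let $\bar\calC=\calC$ consist of these choices and their mixtures, and let an exact optimizer return only unmixed choices. Letting $a_1,\ldots,a_{K-1}$ range over the multiples of $b$ in $[0,\ln R/(2K)]$ shows that there are at least $(\ln R/(2Kb))^{K-1}$ unmixed choices.

Fix $a$, and let $w=R^{1/2}(e^{-a_k})_k$, so that $w\cdot l^a=K$. For $a'\neq a$, the vector $u=a'-a$ sums to zero and has a coordinate that is at least $b$. Hence
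\[
w\cdot l^{a'}=K+\sum_k(e^{u_k}-1-u_k)>K+b^2/2=(1+\eps)K.
\]
So no convex combination of the other loss vectors is at most $(1+\eps)l^a$. Every unmixed choice must therefore be returned by some call, and for constant $K$ this takes $\Omega((\log R/\sqrt\eps)^{K-1})$ calls.
\end{proof}

\end{document}
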